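# ADMISSIBLE RESOLVENT PARAMETERS IN GENERAL ITERATIVE ALGORITHMS FOR MONOTONE INCLUSION, VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit viscosity algorithm that approximates a common zero of $m\ge2$ maximal monotone operators in a Hilbert space by applying their resolvents in turn. The anchor weights tend to zero and have divergent sum, and the relaxation weights stay away from one. We ask which sequences of lower bounds on the resolvent parameters guarantee strong convergence for every problem. For a bound common to all operators, we give a necessary and sufficient condition in every Hilbert space of dimension at least two. The condition in infinite dimension is strictly stronger than the one in finite dimension. Both are also exact for Jung's algorithm for monotone inclusion, variational inequality and fixed point problems. For separate bounds, we give a necessary and sufficient condition in every finite dimension at least $m$, and we settle infinite dimension apart from a borderline case. The conditions are expressed by a discrete capacity.

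*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25.

*Key words and phrases.* Maximal monotone operator, resolvent parameter, viscosity method, strong convergence, capacity, minimum-norm point.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Consider a maximal monotone operator $B$ with domain in $C$, a continuous monotone mapping $A:C\to H$ and a continuous pseudocontractive mapping $T:C\to C$. They give rise to three problems: the inclusion $0\in Bx$, the variational inequality $\langle Ax,y-x\rangle\ge0$ for all $y\in C$, and the equation $Tx=x$.

In 2021, Jung [7] approximated a common solution by the algorithm

$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)J^B_{\lambda_n}A_{\nu_n}x_n\big),\tag{1.1}$$

in which $T_r$, $J^B_\lambda$ and $A_\nu$ are the resolvents of the three problems. He assumed Halpern's conditions [5], namely $\alpha_n\to0$ and $\sum\alpha_n=\infty$. He also assumed that $\beta_n$ stays away from $0$ and $1$, that the three parameters vary slowly, and that

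$$\min\{r_n,\lambda_n,\nu_n\}\ge a>0.\tag{1.2}$$

A positive lower bound is customary for such algorithms; see, for instance, [2, 11]. Recently Sulaver [12] let one parameter vanish, in a scheme made of an equilibrium resolvent and a strongly quasi-nonexpansive mapping. That paper proves convergence if the indices with $\alpha_n\ge\varepsilon r_n^2$ have finite total weight for each $\varepsilon>0$, and shows that the exponent $2$ cannot be lowered. This sufficient condition treats each index separately.

In this paper we determine exactly which sequences $\{a_n\}\subset(0,1]$ can replace the constant in (1.2). Let $W$ run through the intervals of indices that move to infinity and carry an amount of $\sum\alpha_n$ bounded away from zero.

- If $2\le\dim H<\infty$, the condition is $\sum_{n\in W}a_n^2\to\infty$. If $m\le \dim H<\infty$ and each of $m$ operators has its own bound, then $a_n$ is replaced by an explicit average $1/d_n$ (Theorem 3.4).
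- If $\dim H=\infty$, this is not enough. The iterates can retreat to weakly null directions before the large parameters occur, and come back afterwards. For a common bound, Theorem 3.5 describes exactly when this is possible.
- For separate bounds and $\dim H=\infty$, Theorem 3.6 decides all but a borderline case.

For example, let $\alpha_n=1/(n+2)$ and $p>1$. Require the parameters to be at least $1$ when $n=\lfloor j^p\rfloor$ for some $j$, and at least $2^{-n}$ otherwise. In finite dimension this guarantees convergence for every $p$. In infinite dimension it does so if and only if $p\le2$.

Our capacity is modelled on those in the Molchanov–Maz'ya criteria for discreteness of spectra [9]. The average $d_n$ is a discrete form of Otelbaev's function, and the first inequality in Lemma 2.4 is of Fefferman–Phong type [4]. The idea of driving a vector weakly to zero by many small steps comes from the examples of Hundal [6] and of Kopecká and Paszkiewicz [8]. What is needed here in addition is a way back whose length does not depend on how far the vector has gone, together with a proof that the way out cannot be short.

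## 2. Preliminaries and lemmas

We write $\mathbb N=\{0,1,\dots\}$ and $t^\pm=\max\{\pm t,0\}$. The symbol $\rightharpoonup$ denotes weak convergence, and $N_C$ is the normal cone of $C$. The notation $\lesssim$ hides constants that do not depend on the running indices.

Let $B$ be maximal monotone and $J_\lambda=(I+\lambda B)^{-1}$. We use the following facts from [1].

- The mappings $J_\lambda$ and $I-J_\lambda$ are firmly nonexpansive.
- The set $B^{-1}0$ is closed and convex.
- If $b_k\in By_k$, $y_k\rightharpoonup w$ and $b_k\to0$, then $0\in Bw$.
- The closure of $\operatorname{dom}B$ is convex, and $J_\lambda w\to w$ as $\lambda\to0$ for each $w$ in it.

Put $b_\lambda=(x-J_\lambda x)/\lambda$. Monotonicity gives $(\lambda\|b_\lambda\|-\|b_1\|)(\|b_\lambda\|-\|b_1\|)\le0$, and hence

$$\|x-J_\lambda x\|\ge\min\{\lambda,1\}\,\|x-J_1x\|.\tag{2.1}$$

**Lemma 2.1** ([13]). *Let $G:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $0<\mu<2\eta/\kappa^2$. For $0<t<1$, the mapping $I-t\mu G$ is $(1-t\tau)$-Lipschitzian, where $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.*

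The next lemma is a scale-invariant form of the generalized pseudomonotonicity of Browder and Hess [3].

**Lemma 2.2.** *Let $B$ be maximal monotone, $b_k\in By_k$, $y_k\rightharpoonup w$, $\theta_k\ge0$ and $\|\theta_kb_k\|\le1$. Then $\liminf_k\langle\theta_kb_k,y_k-w\rangle\ge0$.*

*Proof.* By passing to subsequences, it suffices to consider two cases. If $\theta_k\to\infty$, then $b_k\to0$. Hence $0\in Bw$, and every term is nonnegative.

If $\{\theta_k\}$ is bounded, put $z=J_\lambda w$ and $c=(w-z)/\lambda\in Bz$. Then

$$\langle\theta_kb_k,y_k-w\rangle\ge\theta_k\langle c,y_k-z\rangle-\|w-z\|,\qquad \langle c,y_k-z\rangle\to\|w-z\|^2/\lambda\ge0.$$

Since $w$ lies in the closure of $\operatorname{dom}B$, we conclude by letting $\lambda\to0$. □

We call a pair $(z,c)$ *neutral* for $B$ if $\langle z,c\rangle=0$ and $sc\in B(sz)$ for all $s>0$. Applying monotonicity to $(sz,sc)$ and letting $s\to\infty$, we obtain for such a pair

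$$\langle J_\lambda x-x,z\rangle\ge\lambda\langle c,J_\lambda x\rangle,\quad\forall x\in H.\tag{2.2}$$

We shall produce neutral pairs from saddle functions, following Rockafellar [10].

**Lemma 2.3.** *Let $\{e_j,f_j:j\in\mathbb N\}$ be orthonormal. Let $P_j,Q_j$ be linear forms, each in finitely many of the variables $\xi_0,\xi_1,\dots$, with $Q_j(\xi)\le P_j(\xi)$ for $\xi\ge0$. Put*

$$\Psi(\xi,\zeta)=\sum_j\big(P_j(\xi)\zeta_j^+-Q_j(\xi)\zeta_j^-\big).$$

*Then there is a maximal monotone operator $B$ for which all pairs of finite sums*

$$z=\sum_j(\xi_je_j+\zeta_jf_j),\qquad c=\sum_j\Big(-\frac{\partial\Psi}{\partial\xi_j}e_j+b_jf_j\Big)$$

*are neutral, where $\xi\ge0$, $b_j\in[Q_j(\xi),P_j(\xi)]$, $b_j=P_j(\xi)$ if $\zeta_j>0$, and $b_j=Q_j(\xi)$ if $\zeta_j<0$.*

*Proof.* These pairs form a cone. For two of them we have $\langle c,\tilde z\rangle\le\Psi(\xi,\tilde\zeta)-\Psi(\tilde\xi,\zeta)$, with equality if $\tilde z=z$. Hence $\langle c,z\rangle=0$ and $\langle c,\tilde z\rangle+\langle\tilde c,z\rangle\le0$. So the cone is monotone, and any maximal monotone extension will do. □

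Now let $a_{i,n}\in(0,1]$ be given for $1\le i\le m$ and $n\in\mathbb N$. For finitely supported $\varphi:\mathbb N\to[0,1]$, put

$$\mathcal E_i(\varphi)=\sum_n\big((\varphi_{n+1}-\varphi_n)^2+a_{i,n}^2\varphi_n^2\big).$$

The *capacity* of a finite set $E\subset\mathbb N$ is

$$\operatorname{cap}E=\inf\Big\{\sum_{i=1}^m\mathcal E_i(\varphi^i):\ \max_i\varphi^i_n=1\text{ for all }n\in E\Big\}.$$

Since $\mathcal E_i(\max\{\varphi,\psi\})\le\mathcal E_i(\varphi)+\mathcal E_i(\psi)$, the capacity is subadditive. A single point has capacity at most $3$, and

$$\operatorname{cap}E\ge\sum_{n\in E}\min_ia_{i,n}^2.\tag{2.3}$$

We speak of a *common bound* if $a_{i,n}=a_n$ for all $i$. In that case one function $\varphi$ suffices in the definition, and $\operatorname{cap}W\le2+\sum_{n\in W}a_n^2$ for every interval $W$.

In general, let $d_{i,n}$ be the least positive integer $d$ such that

$$d\sum_{k\in\mathbb N,\ |k-n|<d}a_{i,k}^2\ge1,$$

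and let $d_n=\max_id_{i,n}$. Both $d_{i,n}$ and $d_n$ are $1$-Lipschitzian in $n$.

**Lemma 2.4.** *For every finite set $E$ and every finite interval $W$,*

$$\sum_{n\in E}d_n^{-2}\le36\operatorname{cap}E,\qquad\operatorname{cap}W\le m\Big(3+41\sum_{n\in W}d_n^{-2}\Big).$$

*Proof.* Fix $i$ and $\varphi$. For each $n$ with $\varphi_n=1$, let $U_n=\{k\in\mathbb N:|k-n|<d_{i,n}\}$. Either $\varphi\ge1/2$ on $U_n$, or $\varphi$ drops by $1/2$ within $d_{i,n}$ steps of $n$. In both cases, the terms of $\mathcal E_i(\varphi)$ that involve only points of $U_n$ sum to at least $1/(4d_{i,n})$.

Go through these intervals in order of increasing radius, and keep each one that misses those already kept. Every $U_n$ then meets a kept interval $U_{n'}$ with $d_{i,n}\ge\max\{d_{i,n'},|n-n'|/2\}$. Since $\sum_{k\in\mathbb Z}\max\{d,|k|/2\}^{-2}\le9/d$, we get

$$\sum_{\{n:\varphi_n=1\}}d_{i,n}^{-2}\le36\,\mathcal E_i(\varphi).$$

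Summing over $i$ proves the first inequality.

For the second, let $\varphi^i_n=(2d_{i,n}/d_n-1)^+$ on $W$ and $\varphi^i_n=0$ elsewhere. Then $\max_i\varphi^i=1$ on $W$, and $|\varphi^i_{n+1}-\varphi^i_n|\le4/d_n$ inside $W$. Cover the support of $\varphi^i$ from left to right by disjoint intervals $[n,n+h)$, where $n$ is in the support and $h=\max\{1,d_{i,n}-1\}$. On such an interval we have $d_k\le5h$, and so

$$\sum_ka_{i,k}^2\le1/h\le25\sum_kd_k^{-2}.$$

All these intervals except possibly the last lie in $W$. Hence $\mathcal E_i(\varphi^i)\le3+41\sum_{n\in W}d_n^{-2}$. □

## 3. Iterative algorithms

In this section we fix $m\ge2$, bounds $a_{i,n}\in(0,1]$, and sequences $\{\alpha_n\}\subset(0,1)$ and $\{\beta_n\}\subset[0,\bar\beta]$ such that

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\bar\beta<1.$$

A *problem* in $H$ consists of the following data:

- a nonempty closed convex set $C\subset H$;
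- maximal monotone operators $B_1,\dots,B_m$ with domains in $C$, resolvents $J^i_\lambda$, and $\Omega:=\bigcap_iB_i^{-1}0\ne\emptyset$;
- a mapping $G:C\to H$ and constants $\mu,\tau$ as in Lemma 2.1;
- an $l$-Lipschitzian mapping $V:C\to H$ and a constant $\gamma\ge0$ with $\gamma l<\tau$.

By Lemma 2.1 and the contraction principle, there is a unique $q\in\Omega$ such that

$$\langle u,p-q\rangle\le0,\quad\forall p\in\Omega,\qquad\text{where }u:=\gamma Vq-\mu Gq.\tag{3.1}$$

Given $x_0\in C$ and parameters $\lambda_{i,n}>0$, put $x_{0,n}=x_n$ and

$$\begin{aligned}x_{i,n}&=J^i_{\lambda_{i,n}}x_{i-1,n}\quad(1\le i\le m),\\ y_n&=\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)x_{m-1,n},\\ x_{n+1}&=\beta_nx_n+(1-\beta_n)J^m_{\lambda_{m,n}}y_n.\end{aligned}\tag{3.2}$$

The point $x_{m,n}$ is used only in the analysis. The bounds are called **admissible** in $H$ if $x_n\to q$ for every problem in $H$, every $x_0$, and all parameters $\lambda_{i,n}\ge a_{i,n}$.

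Write $\alpha(E)=\sum_{n\in E}\alpha_n$, and let $[E]$ be the smallest interval of integers containing $E$. A *window* is an interval $W$ with $\alpha(W)\le1$. A sequence $\{E_k\}$ of finite sets is **heavy** if each $[E_k]$ is a window, $\min E_k\to\infty$ and $\inf_k\alpha(E_k)>0$.

A heavy sequence **escapes** if there are functions $s_k:[E_k]\to[0,\infty)$, vanishing on $E_k$, such that

(E1) $\ \sup_k\sum_{n,n+1\in[E_k]}\big((s_k(n+1)-s_k(n))^+\big)^2<\infty$;

(E2) $\ \sup_k\operatorname{cap}\{n\in[E_k]:s_k(n)\le L\}<\infty$ for every $L\ge0$.

These notions involve only the numbers $\alpha_n$ and $a_{i,n}$. Note that (E1) counts only the increases of $s_k$.

We first collect the basic properties of (3.2). Put

$$\delta_n=\alpha_n+\sum_{i=1}^m\|x_{i,n}-x_{i-1,n}\|,\qquad R_i(x)=\|x-J^i_1x\|,\qquad R=\max_iR_i.$$

**Proposition 3.1.** *Let $\lambda_{i,n}\ge a_{i,n}$. Then $\{x_n\}$ is bounded, and there is a constant $M$ with the following properties.*

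(1) *$x_{n+1}=\beta_nx_n+(1-\beta_n)x_{m,n}+\chi_n$ with $\|\chi_n\|\le M\alpha_n$. The points $x_{i,n}$, $y_n$, $J^m_{\lambda_{m,n}}y_n$ and $x_{n+1}$ lie within $M\delta_n$ of $x_n$.*

(2) *For every window $W$ and every $p\in\Omega$,*

$$\sum_{n\in W}\delta_n^2\le M,\qquad\sum_{n\in W}\big|\|x_{n+1}-p\|-\|x_n-p\|\big|\le M.$$

*If $x_n\to q$, then the first sum tends to $0$ as $\min W\to\infty$.*

(3) *For each $c>0$, $\operatorname{cap}\{n\in W:R(x_n)\ge c\}$ is bounded uniformly over windows $W$.*

(4) *If $x_n\not\to q$, there are $\varepsilon>0$ and a heavy sequence $\{E_k\}$ such that $\langle u,x_n-q\rangle\ge\varepsilon$ on every $E_k$.*

*Proof.* By Lemma 2.1,

$$\|y_n-q-\alpha_nu\|\le(1-(\tau-\gamma l)\alpha_n)\|x_n-q\|.\tag{3.3}$$

Induction gives $\|x_n-q\|\le\max\{\|x_0-q\|,\|u\|/(\tau-\gamma l)\}$. Hence $\|y_n-x_{m-1,n}\|\lesssim\alpha_n$, and (1) follows.

(2) Firm nonexpansiveness and (1) give

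$$\frac{1-\bar\beta}{m}(\delta_n-\alpha_n)^2\le\|x_n-q\|^2-\|x_{n+1}-q\|^2+2\|\chi_n\|\,\|x_{n+1}-q\|.$$

Summing over $W$ proves both assertions about $\delta_n$. Next, $\|x_n-p\|$ increases by at most $\|\chi_n\|$ at step $n$, and its oscillation is at most the diameter of $\{x_n\}$. This bounds the second sum.

(3) Each $R_i$ is $1$-Lipschitzian, so (2.1) gives $a_{i,n}R_i(x_n)\le\delta_n$. Let $\varphi^i_n=\min\{1,R_i(x_n)/c\}$ on $W$ and $\varphi^i_n=0$ elsewhere. By (1) and (2), $\mathcal E_i(\varphi^i)\le2+(M^2+1)M/c^2$.

(4) Let $c_0=(1-\bar\beta)(\tau-\gamma l)$. From (3.3) and (1),

$$\|x_{n+1}-q\|^2\le(1-c_0\alpha_n)\|x_n-q\|^2+2\alpha_n\langle u,x_n-q\rangle^++2M\|u\|\alpha_n\delta_n.$$

Cut a tail of $\mathbb N$ into consecutive windows $W_k$ with $\alpha(W_k)\ge1/2$. By (2) and the Cauchy–Schwarz inequality, $\sum_{W_k}\alpha_n\delta_n\to0$. Across $W_k$ the factors $1-c_0\alpha_n$ have product at most $e^{-c_0/2}$. So $\sum_{W_k}\alpha_n\langle u,x_n-q\rangle^+\to0$ would imply $x_n\to q$.

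Hence this sum exceeds some $2\varepsilon>0$ along a subsequence. The corresponding sets $\{n\in W_k:\langle u,x_n-q\rangle\ge\varepsilon\}$ are heavy. □

The next proposition says that the distance to the weak limit cannot grow along paths of bounded length made of small steps.

**Proposition 3.2.** *Let $\lambda_{i,n}\ge a_{i,n}$, and let $n_k\le n_k'$ satisfy*

$$\sum_{n_k\le n<n_k'}\delta_n\le L,\qquad\sum_{n_k\le n<n_k'}(\alpha_n+\delta_n^2)\to0,\qquad x_{n_k}\rightharpoonup w,\qquad x_{n_k'}\rightharpoonup w'.$$

*Then $\limsup_k\big(\|x_{n_k'}-w'\|^2-\|x_{n_k}-w\|^2\big)\le0$.*

*Proof.* Let $X_k:[0,L]\to H$ start at $x_{n_k}$, move linearly from $x_n$ to $x_{n+1}$ in time $\delta_n$, and stop at $x_{n_k'}$. These curves are $M$-Lipschitzian. Pass to a subsequence that realizes the upper limit and along which $\dot X_k\rightharpoonup v$ in $L^2([0,L];H)$. Put $X(t)=w+\int_0^tv$. Then $X_k(t)\rightharpoonup X(t)$ for each $t$, and $X(L)=w'$. Moreover,

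$$\tfrac12\big(\|x_{n_k'}-w'\|^2-\|x_{n_k}-w\|^2\big)=\int_0^L\langle\dot X_k,X_k-X\rangle\,dt-\int_0^L\langle v,X_k-X\rangle\,dt.$$

The last integral tends to $0$ by dominated convergence. On the segment belonging to the index $n$,

$$\dot X_k=\frac{\chi_n}{\delta_n}-\sum_{i=1}^m\frac{1-\beta_n}{\delta_n}(x_{i-1,n}-x_{i,n}).$$

The terms $\chi_n/\delta_n$ contribute $O(\sum\alpha_n)=o(1)$ to the first integral. The $i$-th term of the sum has norm at most $1$ and is a positive multiple of an element of $B_ix_{i,n}$. Also $\|x_{i,n}-X_k(t)\|\le2M\delta_n\to0$. By Lemma 2.2, the rest of the integrand has nonpositive upper limit for almost every $t$. It is uniformly bounded, so Fatou's lemma finishes the proof. □

All our counterexamples rest on the following test.

**Proposition 3.3.** *Let $C=H$, $G=I$, $\mu=\gamma=1$, $V\equiv u$ and $0\in\Omega\subset u^\perp$, so that $q=0$. Let $\{E_k\}$ be heavy, with the intervals $[E_k]$ disjoint. Suppose that we are given*

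- *unit vectors $z_n$ with $\langle u,z_n\rangle\ge0$, for $n\in[E_k]$;*
- *numbers $t_{i,n}\ge a_{i,n}$ and vectors $g_{i,n}$ such that $(z_{n+1},g_{i,n}/t_{i,n})$ is neutral for $B_i$, for $n,n+1\in[E_k]$.*

*Define the cost of step $n$ as*

$$\|\varrho_n\|+\sum_i\|g_{i,n}\|^2,\qquad\text{where }\varrho_n=z_{n+1}-z_n+\sum_ig_{i,n}.$$

*If the total cost on $[E_k]$ is bounded in $k$, and $\liminf_k\sum_{n\in E_k}\alpha_n\langle u,z_n\rangle>0$, then the bounds are not admissible in $H$.*

*Proof.* Take $\lambda_{i,n}=t_{i,n}/(1-\beta_n)$ where this is defined, and $\lambda_{i,n}=1$ elsewhere. Suppose that $x_n\to0$. Let $\tilde x_{i,n}=x_{i,n}$ for $i<m$ and $\tilde x_{m,n}=J^m_{\lambda_{m,n}}y_n$. We have $y_n-x_{m-1,n}=\alpha_n(u-x_{m-1,n})$. Applying (2.2) to each of the $m$ resolvents yields

$$\begin{aligned}\langle x_{n+1},z_{n+1}\rangle-\langle x_n,z_n\rangle\ge{}&\langle\varrho_n,x_n\rangle+\sum_i\langle g_{i,n},\tilde x_{i,n}-x_n\rangle\\&+(1-\beta_n)\alpha_n\langle u-x_{m-1,n},z_{n+1}\rangle.\end{aligned}$$

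Sum over the steps in $[E_k]$. The left side tends to $0$. So do the first two terms on the right, by the bound on the cost and Proposition 3.1(1), (2). Since $\|x_{m-1,n}\|\le\|x_n\|\to0$, it follows that $\sum\alpha_n\langle u,z_{n+1}\rangle\to0$.

The bound on the cost and $\alpha_n\to0$ also give $\sum\alpha_n\|z_{n+1}-z_n\|\to0$. Thus $\sum_{E_k}\alpha_n\langle u,z_n\rangle\to0$, a contradiction. □

When we use this test, we first pass to a subsequence to make the intervals disjoint. Operators that are not mentioned are zero, with $t_{i,n}=1$ and $g_{i,n}=0$.

We begin with the finite-dimensional case.

**Theorem 3.4.** *Let $m\le\dim H<\infty$. The bounds are admissible in $H$ if and only if*

$$\sum_{n\in W_k}d_n^{-2}\to\infty\quad\text{for every heavy sequence of intervals }\{W_k\}.\tag{3.4}$$

*This condition is necessary in every Hilbert space of dimension at least $m$. For a common bound, $m$ may be replaced by $2$ in both assertions, and $d_n^{-2}$ by $a_n^2$.*

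*Proof.* By Lemma 2.4, (3.4) says that $\operatorname{cap}W_k\to\infty$. For a common bound, this is equivalent to $\sum_{W_k}a_n^2\to\infty$.

**Step 1.** We prove sufficiency, for any finite dimension. Suppose that $x_n\not\to q$. By Proposition 3.1(4) and (3.1), there are $\varepsilon>0$ and $n_k\to\infty$ with $\operatorname{dist}(x_{n_k},\Omega)\ge2\varepsilon$. Let $W_k$ be the longest interval ending at $n_k$ with $\alpha(W_k)\le\min\{1,\varepsilon/M\}$. For large $k$ these intervals form a heavy sequence.

The distance to $\Omega$ increases by at most $M\alpha_n$ at step $n$, so it is at least $\varepsilon$ on $W_k$. The continuous function $R$ vanishes only on $\Omega$. By compactness, $R(x_n)\ge c>0$ on every $W_k$. Proposition 3.1(3) shows that $\operatorname{cap}W_k$ is bounded, contrary to (3.4).

**Step 2.** We prove necessity. Let $\{W_k\}$ be heavy with bounded capacity. Take orthonormal vectors $e_1,\dots,e_m$, and put

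$$u=\sum_ie_i,\qquad K_ix=\langle x,u\rangle e_i-\langle x,e_i\rangle u,\qquad B_i=K_i+N_{\{\langle\cdot,e_i\rangle\ge0\}}.$$

Each $K_i$ is bounded and skew, so $B_i$ is maximal monotone. A zero of $B_i$ is orthogonal to $e_i$. Hence $0\in\Omega\subset u^\perp$.

For each $k$, choose functions $\varphi^i$ with $\max_i\varphi^i=1$ on $W_k$ and $\sum_i\mathcal E_i(\varphi^i)\lesssim1$. Let $z_n$ be the normalization of $\sum_i(2\varphi^i_n-1)^+e_i$. This vector has norm at least $1$, so $\sum_n\|z_{n+1}-z_n\|^2\lesssim1$. Also $\langle u,z_n\rangle\ge1$.

Fix a step $n$ and write $z=z_{n+1}$. Let $g$ be the component of $z_n-z$ orthogonal to $z$, and set

$$t=\|g\|+\max\{a_{i,n}:\langle z,e_i\rangle>0\},\qquad c_i=t+\frac{\langle g,e_i\rangle}{\langle z,u\rangle},\qquad g_{i,n}=c_iK_iz.$$

Since $\sum_iK_i=0$ and $g\perp z$, we have $\sum_ig_{i,n}=g$. Therefore $\|\varrho_n\|=\frac12\|z_{n+1}-z_n\|^2$.

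Put $t_{i,n}=\max\{c_i,a_{i,n}\}$. If $\langle z,e_i\rangle>0$, then $t_{i,n}=c_i$. If $\langle z,e_i\rangle=0$, then $(z,\theta K_iz)$ is neutral for every $\theta\in[0,1]$. So the required pairs are neutral.

Finally, $0<c_i\le2t$, and $\langle z,e_i\rangle>0$ implies

$$a_{i,n}\le2a_{i,n}\varphi^i_n+2|\varphi^i_{n+1}-\varphi^i_n|.$$

Thus the total cost is bounded, and Proposition 3.3 applies.

**Step 3.** For a common bound, a plane suffices; the operators are those of [12, Example 5.2]. Let $B_1x=\langle x,e_1\rangle e_2-\langle x,e_2\rangle e_1$ and $B_2=N_{\mathbb Re_1}$. Take $u=z_n=e_1$, $t_{1,n}=t_{2,n}=a_n$ and $g_{1,n}=-g_{2,n}=a_ne_2$. Then $\Omega=\{0\}$, and the total cost is at most $2\sum_{W_k}a_n^2$. □

We now come to the main result.

**Theorem 3.5.** *If no heavy sequence escapes, then the bounds are admissible in every Hilbert space. If $\dim H=\infty$, a common bound is admissible in $H$ if and only if no heavy sequence escapes.*

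*Proof.* Steps 1 and 2 prove sufficiency, and Steps 3–5 prove necessity.

Suppose first that $\lambda_{i,n}\ge a_{i,n}$ and $x_n\not\to q$. Take $\varepsilon$ and $\{E_k\}$ from Proposition 3.1(4). We show that $\{E_k\}$ escapes.

**Step 1.** We define $s_k$ and verify (E1). Let $H_0$ be the closed span of $q$ and all the $x_n$. Let $\{p_j\}_{j\ge1}$ be dense in $\Omega\cap H_0$, and put

$$v_n=\alpha_n+\delta_n^2+\sum_j2^{-j}\big|\|x_{n+1}-p_j\|-\|x_n-p_j\|\big|.$$

By Proposition 3.1(2), the sum of $v_n$ over any window is at most $M'=1+2M$.

For $n\in[E_k]\setminus E_k$, let $n^-<n<n^+$ be the neighbouring points of $E_k$, and let $D(n)=\sum_{n^-\le r<n^+}v_r$. For $n\in E_k$, let $n^-=n$ and $D(n)=0$. Define

$$s_k(n)=\sum_{n^-\le r<n}\delta_r+\sqrt{D(n)}\,\log(1+n-n^-).$$

This function vanishes on $E_k$. If $n+1\notin E_k$, then

$$s_k(n+1)-s_k(n)\le\delta_n+\frac{\sqrt{D(n+1)}}{1+n-n^-}.$$

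So the sum in (E1) is at most $2M+4M'$.

**Step 2.** We verify (E2). Fix $L$. We claim that there is $c>0$ such that, for all $k$ and $n\in[E_k]$,

$$s_k(n)\le L\ \text{ and }\ D(n)\le c\quad\Longrightarrow\quad R(x_n)\ge c.\tag{3.5}$$

Otherwise there is a sequence of indices $n$, each in some $[E_k]$, with $s_k(n)\le L$, $D(n)\to0$ and $R(x_n)\to0$. We may assume that $x_{n^-}\rightharpoonup w$ and $x_n\rightharpoonup w'$. Then $w'\in\Omega\cap H_0$ and $\langle u,w-q\rangle\ge\varepsilon$. By (3.1), $w\ne w'$.

Since $D(n)\to0$, we have $\|x_n-p\|-\|x_{n^-}-p\|\to0$ for each $p=p_j$. By density this also holds for $p=w'$. Consequently,

$$\|x_n-w'\|^2-\|x_{n^-}-w\|^2=\|x_{n^-}-w'\|^2-\|x_{n^-}-w\|^2+o(1)\to\|w-w'\|^2>0.$$

This contradicts Proposition 3.2 and proves (3.5).

At most $M'/c$ gaps of $E_k$ have $D>c$. Each of them contains at most $e^{L/\sqrt c}$ indices with $s_k\le L$. So, apart from a bounded number of points, $\{s_k\le L\}$ is contained in $\{n\in[E_k]:R(x_n)\ge c\}$. Proposition 3.1(3) and subadditivity give (E2).

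**Step 3.** Conversely, let $\dim H=\infty$, let the bound be common, and let $\{E_k\}$ escape. We define two operators. After scaling $s_k$, we may assume that the sums in (E1) are at most $1$. Put $L_0=0$ and $L_{j+1}=L_j+j+3$. By (E2), we can choose a decreasing sequence $\{\sigma_j\}\subset(0,1]$ such that

$$\sum_j(j+2)^2\sigma_j^2\,\sup_k\operatorname{cap}\{s_k\le L_{j+1}\}<\infty.\tag{3.6}$$

Take orthonormal vectors $e_j,f_j$ for $j\in\mathbb N$. Let $B_1$ be the bounded skew operator with $B_1e_j=-\sigma_jf_j$ and $B_1f_j=\sigma_je_j$ that vanishes on the orthogonal complement of these vectors. Let $B_2$ be given by Lemma 2.3 with

$$P_j=\sigma_j\big((j+1)\xi_j+\xi_{j+1}\big),\qquad Q_0=0,\qquad Q_j=\sigma_j\big((1+\sigma_j)\xi_j-\xi_0\big)\quad(j\ge1).$$

Then $Q_j\le P_j$ for $\xi\ge0$, and the choice $b_j=0$ is allowed whenever $\xi_j=\zeta_j=0$. With $u=e_0$, we have $0\in\Omega\subset u^\perp$.

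**Step 4.** We describe the steps available for Proposition 3.3.

*Rest at $e_j$.* Take $t_{1,n}=(j+1)a_n$, $t_{2,n}=a_n$ and $g_{2,n}=-g_{1,n}=(j+1)\sigma_ja_nf_j$. The pairs are neutral, and the cost is $2(j+1)^2\sigma_j^2a_n^2$.

The other steps follow arcs. For orthonormal $e,f,e'$ and $0\le t\le\ell:=\pi/\sqrt2$, let

$$\omega(t)=\xi e+\zeta f+\xi'e',\qquad\xi=\frac{1+\cos\sqrt2t}{2},\quad\zeta=\frac{\sin\sqrt2t}{\sqrt2},\quad\xi'=\frac{1-\cos\sqrt2t}{2}.$$

This arc joins $e$ to $e'$ on the unit sphere. It satisfies $\|\dot\omega\|=1$, $\|\ddot\omega\|=\sqrt2$ and

$$-\dot\omega=\zeta(e-e')+(\xi'-\xi)f.$$

*Descent from $e_j$.* Take $(e,f,e')=(e_j,f_j,e_{j+1})$, $\Lambda_1=(j+2)/\sigma_j$ and $\Lambda_2=1/\sigma_j$. We compute $B_1\omega$ and choose $c$ as follows:

$$\begin{aligned}B_1\omega&=\sigma_j(\zeta e_j-\xi f_j)-\sigma_{j+1}\xi'f_{j+1},\\ c&=-\sigma_j\zeta\big((j+1)e_j+e_{j+1}\big)+\sigma_j\big((j+1)\xi+\xi'\big)f_j+(j+2)\sigma_{j+1}\xi'f_{j+1}.\end{aligned}$$

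*Return from $e_j$, $j\ge1$.* Take $(e,f,e')=(e_j,-f_j,e_0)$, $\Lambda_1=1$ and $\Lambda_2=1/\sigma_j$. Here

$$\begin{aligned}B_1\omega&=-\sigma_j(\zeta e_j+\xi f_j)-\sigma_0\xi'f_0,\\ c&=\sigma_j\zeta\big((1+\sigma_j)e_j-e_0\big)+\sigma_j\big((1+\sigma_j)\xi-\xi'\big)f_j+\sigma_j\sigma_0\xi'f_0.\end{aligned}$$

In both cases $(\omega,c)$ is one of the pairs of Lemma 2.3, and

$$\Lambda_1B_1\omega+\Lambda_2c=-\dot\omega.\tag{3.7}$$

At $t=\ell$ we have $\xi=\zeta=0$. There the $f_j$-coordinate of $c$ may be multiplied by any $\theta\in[0,1]$, which turns the right side of (3.7) into $-\theta\dot\omega(\ell)$.

A *step of size $h$* along an arc goes from $\omega(t)$ to $\omega(t')$, where $t'=\min\{t+h,\ell\}$. For such a step, let $\theta=(t'-t)/h$, so that $\theta=1$ unless $t'=\ell$. Take $c$ at $t'$, modified by $\theta$ as above, and put

$$t_{i,n}=h\Lambda_i\quad(i=1,2),\qquad g_{1,n}=h\Lambda_1B_1\omega(t'),\qquad g_{2,n}=h\Lambda_2c.$$

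Then $g_{1,n}+g_{2,n}=-(t'-t)\dot\omega(t')$, and Taylor's formula gives $\|\varrho_n\|\le h^2$. Moreover, $\|\Lambda_1B_1\omega\|$ is at most $j+2$ on a descent and at most $1$ on a return. We conclude the following.

- A descent step from $e_j$ has $t_{i,n}\ge a_n$ if $h\ge\sigma_ja_n$, and its cost is $\lesssim(j+2)^2h^2$.
- A return step has $t_{i,n}\ge a_n$ if $h\ge a_n$, and its cost is $\lesssim h^2$, uniformly in $j$.

**Step 5.** We assemble the steps. Fix $k$, and write $s=s_k$ and $\Delta_n=(s(n+1)-s(n))^+\le1$. By (E2) with $L=0$, there is $\varphi$ equal to $1$ on $E_k$ with $\mathcal E_1(\varphi)\lesssim1$. Put $z_{\min E_k}=e_0$.

Let $n^-<n^+$ be consecutive points of $E_k$. Let $n^\circ$ be the least index in $[n^-,n^+]$ such that $\varphi>1/2$ on $[n^\circ,n^+]$. Let $n_j$ be the first index in $[n^-,n^\circ]$ with $s(n_j)\ge L_j$, and let $j^*$ be the last $j$ for which it exists. Then $n_0=n^-$. Since $s(n_j)<L_j+1$, we have

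$$\sum_{n_j\le n<n_{j+1}}\Delta_n\ge j+2\qquad(j<j^*).$$

Starting from $e_0$ at time $n^-$, proceed as follows.

(a) For $j<j^*$ and $n_j\le n<n_{j+1}$, descend from $e_j$ with steps of size $\sigma_ja_n+\ell\Delta_n/(j+2)$. Then $z_{n_{j+1}}=e_{j+1}$.

(b) For $n_{j^*}\le n<n^\circ$, rest at $e_{j^*}$.

(c) For $n^\circ\le n<n^+$, rest at $e_0$ if $j^*=0$. Otherwise put $N=n^+-n^\circ+1$, and return from $e_{j^*}$ with steps of size $a_n+\ell/N$. Then $\|z_{n^+}-e_0\|\le\ell/N$.

The next gap is started as if $z_{n^+}$ were $e_0$. This adds at most $\ell/N$ to the cost of its first step.

A step of type (a) or (b) at level $j$ has $s(n)<L_{j+1}$. Its cost is $\lesssim(j+2)^2\sigma_j^2a_n^2+\Delta_n^2$. By (2.3), (3.6) and (E1), the total cost of these steps is bounded in $k$.

In (c) we have $a_n^2\le4a_n^2\varphi_n^2$. If $j^*\ge1$, then $n^\circ>n^-$, so $\varphi_{n^\circ-1}\le1/2$, while $\varphi_{n^+}=1$. Hence

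$$\frac1N\le4\sum_{n^\circ-1\le n<n^+}(\varphi_{n+1}-\varphi_n)^2.$$

Therefore the steps of type (c) and the restarts have total cost $\lesssim\mathcal E_1(\varphi)\lesssim1$.

Finally, $\langle e_0,z_n\rangle\ge0$ throughout, and $\sum_{n\in E_k}\|z_n-e_0\|\lesssim1$. Thus $\sum_{E_k}\alpha_n\langle u,z_n\rangle=\alpha(E_k)+o(1)$. By Proposition 3.3, the bound is not admissible. □

The following theorem applies to separate bounds and is easier to check.

**Theorem 3.6.** (1) *The bounds are admissible in every Hilbert space if $\operatorname{cap}E_k\to\infty$ for every heavy sequence. This is the case if, for each $\varepsilon>0$,*

$$\alpha\big(\{n\in W:\alpha_n>\varepsilon\max\{d_n^{-2},\min_ia_{i,n}^2\}\}\big)\to0\tag{3.8}$$

*as the window $W$ moves to infinity.*

(2) *If $\operatorname{cap}E_k\to0$ for some heavy sequence, then the bounds are not admissible in any infinite-dimensional Hilbert space.*

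*Proof.* (1) An escaping sequence has bounded capacity by (E2), so Theorem 3.5 applies. Under (3.8), Lemma 2.4 and (2.3) give $\alpha(E_k)\le37\varepsilon\operatorname{cap}E_k+o(1)$ for every $\varepsilon>0$. Hence $\operatorname{cap}E_k\to\infty$.

(2) By passing to a subsequence and to subsets carrying at least the fraction $1/m$ of the weight, we find an index $i$ with the following property: each $E_k$ has a function $\varphi$ equal to $1$ on it, and $\mathcal E_i(\varphi)\to0$. Proposition 3.3 is symmetric in the operators, so we may assume that $i=1$.

Starting with $\rho_1=1/2$, choose successively:

- a member of the sequence, renamed $E_k$, that lies to the right of the previous one and has $\mathcal E_1(\varphi)\le\rho_k^2$;
- $\sigma_k>0$ with $\sigma_k^2N_k\le\rho_k^2$ and $2\sigma_k\le\rho_k\sigma_j$ for $1\le j<k$, where $N_k$ is the number of points of $[E_k]$;
- $\rho_{k+1}=\rho_k/(2N_k)$.

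With $e_j,f_j$ orthonormal, let $v=\sum_{k\ge1}\rho_kf_k$ and $u=e_0$, and put

$$Kx=\langle x,v\rangle e_0-\langle x,e_0\rangle v,\qquad B_1=K+N_{\{\langle\cdot,e_0\rangle\ge0\}}.$$

Let $B_2$ be given by Lemma 2.3 with $P_0=0$, $P_j=\sigma_j\xi_0$ for $j\ge1$, and all $Q_j=0$. Then $0\in\Omega\subset u^\perp$. On $[E_k]$, set

$$z_n=\cos\theta_n\,e_0+\sin\theta_n\,f_k,\qquad\theta_n=\pi\min\{1-\varphi_n,1/2\}.$$

Fix a step $n$. Write $\theta=\theta_{n+1}$, $\Delta=\theta_{n+1}-\theta_n$ and $w=-\sin\theta\,e_0+\cos\theta\,f_k$. Let $\bar a=a_{1,n}$ if $\varphi_{n+1}>1/2$, and $\bar a=0$ otherwise. Define

$$t_{2,n}=1+\frac{\rho_k\bar a+|\Delta|}{\sigma_k},\qquad t=\frac{\sigma_kt_{2,n}+\Delta}{\rho_k}=\frac{\sigma_k}{\rho_k}+\bar a+\frac{2\Delta^+}{\rho_k},\qquad t_{1,n}=\max\{t,a_{1,n}\},$$

$$g_{1,n}=tKz_{n+1}=-t\rho_kw-t\cos\theta\sum_{j\ne k}\rho_jf_j,\qquad g_{2,n}=t_{2,n}\sigma_kw+t\cos\theta\sum_{j<k}\rho_jf_j.$$

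The first pair is neutral, because $t_{1,n}>t$ only if $z_{n+1}=f_k$, and there $(f_k,\theta'Kf_k)$ is neutral for all $\theta'\in[0,1]$. The second pair is neutral because $t\rho_j\le2\sigma_kt_{2,n}/\rho_k\le\sigma_jt_{2,n}$ for $j<k$.

We have $g_{1,n}+g_{2,n}=-\Delta w-t\cos\theta\sum_{j>k}\rho_jf_j$. So the cost of the step is $\lesssim\Delta^2+t\rho_{k+1}+t^2$. Summing over $[E_k]$, we get

$$\sum t\rho_{k+1}\lesssim\frac{N_k\rho_{k+1}}{\rho_k}\le1,\qquad\sum(\Delta^2+t^2)\lesssim\frac{\sigma_k^2N_k+\mathcal E_1(\varphi)}{\rho_k^2}\le2.$$

Since $z_n=u$ on $E_k$, Proposition 3.3 applies. □

We return to the algorithm of the Introduction.

**Corollary 3.7.** *Let $\{a_n\}\subset(0,1]$ and $\dim H\ge2$. Consider the assertion that (1.1) converges strongly to the solution $q$ of (3.1) for all $C,T,A,B$ with a common solution, all $V,G,\gamma,\mu$ as above, all $x_0\in C$, and all parameters with $\min\{r_n,\lambda_n,\nu_n\}\ge a_n$.*

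(1) *If $\dim H<\infty$, it holds if and only if $\sum_{n\in W_k}a_n^2\to\infty$ for every heavy sequence of intervals.*

(2) *If $\dim H=\infty$, it holds if and only if no heavy sequence escapes.*

*Proof.* By [14, Lemmas 2.3 and 2.4], the resolvents $A_\nu$ of $A+N_C$ and $T_r$ of $I-T+N_C$ are defined on all of $H$. So these monotone operators are maximal. Their zeros are, respectively, the solutions of the variational inequality and the fixed points of $T$. Thus (1.1) is a case of (3.2) with $m=3$, which gives sufficiency.

In Step 3 of Theorem 3.4 and in Theorem 3.5, the operator $B_1$ is bounded and linear, and $B_3=0$. These counterexamples therefore have the form (1.1), with $C=H$, $A=B_1$, $B=B_2$ and $T=I$. □

**Example 3.8.** Let $\alpha_n=1/(n+2)$ and $p>1$, and call the indices $\lfloor j^p\rfloor$ *marked*. Near $N$, consecutive marked indices are at a distance of order $N^{1-1/p}$. If $\{E_k\}$ is heavy and $N=\min E_k$ is large, then $E_k$ lies in $[N,3N]$ and has $\gtrsim N$ points.

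(a) Let $a_n=1$ at marked indices and $a_n=2^{-n}$ elsewhere. *This common bound is admissible in finite dimension for every $p$. In infinite dimension it is admissible if and only if $p\le2$.*

The first assertion holds because a heavy sequence of intervals contains $\gtrsim N^{1/p}$ marked indices.

If $p>2$, take the middle thirds of the gaps between marked indices in $[N,2N]$. These sets are heavy as $N\to\infty$. Piecewise linear test functions vanishing at the marked indices show that their capacity is $O(N^{2/p-1})$. So Theorem 3.6(2) applies.

If $p\le2$, suppose that $\{E_k\}$ escapes. The set $E_k$ meets $\gtrsim N^{1/p}$ gaps. For fixed $L$, (E2) and (2.3) show that all but boundedly many of these gaps end at a marked index of $[E_k]$ with $s_k>L$. Each such gap contributes $\gtrsim L^2N^{1/p-1}$ to (E1). For large $k$ the total is $\gtrsim L^2N^{2/p-1}\ge L^2$, with a constant independent of $L$. This contradicts (E1).

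(b) Let $a_{i,n}=1$ if $n=\lfloor j^p\rfloor$ with $j\equiv i\pmod m$, and $a_{i,n}=2^{-n}$ otherwise. Then $d_n$ is of order $n^{1-1/p}$. By Theorems 3.4 and 3.6(1), *in every Hilbert space of dimension at least $m$ these bounds are admissible if and only if $p<2$.*

**Remark 3.9.** 1) A constant bound satisfies (3.8). Thus Theorem 3.6(1) contains [7, Theorem 3.4], without slow variation of the parameters and without a positive lower bound on $\beta_n$. It also contains the analogue for (3.2) of the quadratic ratio condition in [12]. That condition fails in every case of Example 3.8.

2) For $V\equiv0$, $G=I$ and $\mu=1$, the limit $q$ is the minimum-norm point of $\Omega$. Translation by $-u$ turns each of our counterexamples into a problem of this kind. So all the criteria are unchanged if only minimum-norm problems are considered.

3) Admissibility concerns all parameters above the given bounds. The counterexamples in Theorems 3.5 and 3.6 use large and irregular parameters. We do not characterize the individual parameter sequences for which (3.2) converges.

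4) For separate bounds, the counterexamples use general maximal monotone operators, which need not have the special form required in (1.1). Two cases of separate bounds are not fully decided here. One is $\dim H<m$. The other is $\dim H=\infty$ when (3.4) holds, some heavy sequence escapes, and no heavy sequence has capacity tending to zero.
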